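\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{Dfn}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Rem}{Remark}
\newtheorem{Asu}{Assumption}

\begin{document}
\begin{frontmatter}
\title{Limits of constant-metric contraction for mechanical systems with
few actuators or without velocity measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Timed IDA-PBC achieves trajectory tracking through closed loops
$\dot\xi=P\nabla H(\xi,t)$, with $P$ constant, that contract in a single
constant metric for every $H$ satisfying
$\alpha I\preceq\nabla^2H\preceq\beta I$. We ask how large
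$\kappa=\beta/\alpha$ can be under this requirement when the plant is a
mechanical system with constant inertia and input matrices. If $P$ feeds
back no velocities, then $\kappa<3$ for every controller order, and the
constant $3$ is optimal for fully actuated plants. With $n$ degrees of
freedom, $m$ actuators and fixed $\kappa$, the shaped interconnection
matrix must have condition number of order at least $\kappa^{2n/m}$,
whatever the feedback. This order is attained when velocities are measured
and the actuator directions can be chosen. The lower bound comes from a
determinant inequality that holds for arbitrary positive definite bounds
on the Hessian. When only the potential energy varies, the restriction
$\kappa<3$ disappears, and the natural frequencies must span a ratio of
order $\kappa^{n/m}$. We construct plants that attain this order, on which
a position-only PID controller tracks every feasible trajectory globally
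and rejects constant matched disturbances.
\end{abstract}

\begin{keyword}
Port-Hamiltonian systems, Contraction, Trajectory tracking, Underactuated
systems, Position feedback, Fundamental limitations.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC)
regulates a mechanical system by giving it a new energy function, see
\cite{OSGB}. Its timed version, due to \cite{YY}, addresses tracking. The
closed loop is brought to the form $\dot\xi=P\nabla H(\xi,t)$, and a test
on $P$ and on two bounds $\alpha I\prec\nabla^2H\prec\beta I$ shows that it
is contractive in the sense of \cite{LS}. \cite{JBYS} carry this method
over to underactuated plants, unmeasured velocities and constant
disturbances. Their matrices $P$ have a prescribed block pattern, and their
theorems assume that the free blocks have been chosen to pass the test.

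The analysis of a \emph{given} $P$ is now well understood. \cite{BOP}
replace the test by a less conservative linear matrix inequality.
\cite{SB} prove that this inequality is also necessary for the existence of
one constant metric that serves all admissible Hamiltonians. They derive a
sector condition on the spectrum of $P$, solve the case of normal $P$, and
list the design of the interconnection and damping matrices as open. To our
knowledge, it has not been asked which ratios $\beta/\alpha$ the mechanical
block patterns can support at all. The sector condition does not answer
this, since for a controllable plant the spectrum can be assigned freely.

Related limitations are known elsewhere. \cite{vFV} argue that robust
control of lightly damped structures with densely spaced modes is
impractical. \cite{PZB} show that the energy needed to control certain
networks grows exponentially with the number of states per input. For the
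present question, the classical bound on the multiplicity of a controllable
eigenvalue gives an exponential obstruction, but with only half of the
correct exponent (Remark~\ref{rem:mult}).

We determine what missing velocity sensors and missing actuators each cost.
Throughout, contraction means contraction in one constant metric common to
all admissible Hamiltonians. The contributions are the following.
\begin{itemize}
\item A velocity-free matrix $P$ requires $\beta/\alpha<3$, and it passes
the test used by \cite{JBYS} only if $\beta/\alpha<2$. This holds in every
dimension and for every controller order. Both constants are optimal for
fully actuated plants.
\item We bound $\det S_+/\det S_-$, for Hessian bounds
$S_-\preceq\nabla^2H\preceq S_+$, in terms of the number $m$ of actuators.
For scalar bounds, the singular values of the interconnection matrix must
grow, over long ranges, by a factor $(\beta/\alpha)^2$ per $m$ modes. Any
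larger factor between all singular values $m$ places apart is sufficient,
given velocities and suitable actuator directions.
\item If the kinetic energy is known exactly, the factor becomes
$\beta/\alpha$. For every $\beta/\alpha$, it is attained on a family of
plants by a robust velocity-free tracking controller.
\end{itemize}

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:vel} treats the
absence of velocities, and Section~\ref{sec:und} treats underactuation.
Section~\ref{sec:rob} studies the case of known kinetic energy.
Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con}
concludes.

\textbf{Notation:} $|x|$ is the Euclidean norm and $|x|_S^2=x^\top Sx$. For
$0\prec S_-\preceq S_+$, the set of symmetric $S$ with
$S_-\preceq S\preceq S_+$ is written $[S_-,S_+]$. The spectral norm is
$\|\cdot\|$, the $H_\infty$ norm is $\|\cdot\|_\infty$, and
$\cond A=\|A\|\|A^{-1}\|$. We write $(a)_+=\max\{a,0\}$ and $e_k$ for the
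coordinate vectors. Always $\kappa>1$.

\section{Preliminaries}\label{sec:pre}

\subsection{Contraction on an interval of Hessians}

\begin{Dfn}
A square matrix $P$ is \emph{contractive on} $[S_-,S_+]$ if there is
$X\succ0$ with $PSX+XSP^\top\prec0$ for all $S\in[S_-,S_+]$. It is
\emph{$\kappa$-contractive} if it is contractive on $[I,\kappa I]$.
\end{Dfn}

In that case $\dot\xi=P\nabla H(\xi,t)$ contracts in the metric $X^{-1}$
whenever $\nabla^2H$ takes values in the interval. By scaling, contractivity
on $[\alpha I,\beta I]$ is the same as $(\beta/\alpha)$-contractivity.

We use the lemma of \cite{Pet}: if $Q+AEB+(AEB)^\top\prec0$ for all $E$
with $\|E\|\le1$, then $Q+\tau^{-1}AA^\top+\tau B^\top B\prec0$ for some
$\tau>0$. It yields the following criterion.

\begin{Lem}\label{lem:crit}
Let $X\succ0$ and let $\cV$ be a subspace. Then $v^\top PSXv<0$ for all
$S\in[S_-,S_+]$ and all nonzero $v\in\cV$ if and only if, after
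multiplying $X$ by a suitable positive scalar,
\begin{equation}\label{eq:crit}
|(X+P^\top)v|_{S_+}<|(X-P^\top)v|_{S_-},\quad 0\ne v\in\cV .
\end{equation}
\end{Lem}
\begin{pf}
Write $S_\pm=S_0\pm\Delta$, $x=Xv$ and $y=P^\top v$. The interval consists
of the matrices $S_0+\Delta^{1/2}E\Delta^{1/2}$ with $E=E^\top$ and
$\|E\|\le1$. The maximum of $y^\top Sx$ over it is
$y^\top S_0x+|x|_\Delta|y|_\Delta$. This is attained at a reflection $E$,
and it does not increase if nonsymmetric $E$ are allowed. With $\tau X$ in
place of $X$, \eqref{eq:crit} reads
\[
2y^\top S_0x+\tau|x|_\Delta^2+\tau^{-1}|y|_\Delta^2<0 .
\]
One implication is now the arithmetic--geometric mean inequality. The other
is Petersen's lemma applied on $\cV$. $\blacksquare$
\end{pf}

The test of \cite{YY}, which we call the \emph{eigenvalue test}, requires
that $P$ be Hurwitz and that, with $\theta=1-\alpha/\beta$ and some
$\varepsilon>0$,
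\[
N=\begin{bmatrix}P&\theta PP^\top\\-(\theta+\varepsilon)I&-P^\top\end{bmatrix}
\]
have no imaginary eigenvalue. Put $T_P(s)=(sI-P)^{-1}P$. The next statement
collects known facts, see in particular \citet[Theorem~3 and
Proposition~7]{SB}.

\begin{Thm}\label{th:known}
Let $\gamma=(\kappa-1)/(\kappa+1)$. The following are equivalent:
\begin{itemize}
\item[(i)] $P$ is $\kappa$-contractive.
\item[(ii)] $PX+XP^\top+\gamma(X^2+PP^\top)\prec0$ for some $X\succ0$.
\item[(iii)] $P$ is Hurwitz and $\gamma\|T_P\|_\infty<1$.
\end{itemize}
Moreover, $P$ passes the eigenvalue test if and only if it is
$(2\beta/\alpha-1)$-contractive.
\end{Thm}
\begin{pf}
Lemma~\ref{lem:crit} gives (i)$\Leftrightarrow$(ii), and the strict bounded
real lemma \citep{KPZ} gives (ii)$\Leftrightarrow$(iii). For Hurwitz $P$,
the matrix $N$ has no imaginary eigenvalue exactly when
$\theta(\theta+\varepsilon)\|T_P\|_\infty^2<1$ \citep{BBK}. So the test is
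(iii) with $\gamma=\theta$, that is, with $\kappa=2\beta/\alpha-1$.
$\blacksquare$
\end{pf}

\subsection{Mechanical systems and their target matrices}

Consider the plant
\begin{equation}\label{eq:plant}
\dot q=M^{-1}p,\qquad \dot p=-\nabla V(q)+G(u+d),
\end{equation}
where $q,p\in\Rr^n$, the matrices $M\succ0$ and $G\in\Rr^{n\times m}$ are
constant, $1\le m\le n$, and $d$ is a constant disturbance. A trajectory
$(q^\star,p^\star)$ is \emph{feasible} if it solves \eqref{eq:plant} with
$d=0$ for some input $u^\star$.

Let $M_d\succ0$ be constant, let $J=M^{-1}M_d$, and let $V_d$ solve the
matching equation $G^\perp(\nabla V-J^\top\nabla_qV_d)=0$. A preliminary
position feedback turns \eqref{eq:plant} into
\begin{equation}\label{eq:shaped}
\begin{gathered}
\dot x=\cJ\nabla H(x,t)+\cG(u+d),\\
\cJ=\begin{bmatrix}0&J\\-J^\top&0\end{bmatrix},\qquad
\cG=\begin{bmatrix}0\\G\end{bmatrix},
\end{gathered}
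\end{equation}
with $x=(q,p)$ and $H=\frac12p^\top M_d^{-1}p+V_d$. Below, $J$ may be any
invertible matrix. Its singular values are $\sigma_1\le\dots\le\sigma_n$.

After controller states are added, the closed loops of \cite{JBYS} are
$\dot\xi=P\nabla H(\xi,t)$ with
\begin{equation}\label{eq:P}
P=\begin{bmatrix}0&J&0\\-J^\top&-R_d&B\\C&D&F\end{bmatrix}.
\end{equation}
We allow $F$ to have any size. We call $P$ \emph{velocity-free} if $R_d=0$
and $D=0$, as in the matrices $P_1$ and $P_3$ of that paper. We call it
\emph{matched} if the columns of $R_d$ and $B$ lie in the range of $G$, as
in its Section~3.1 and Remarks~4 and~5.

\section{The limit without velocity measurements}\label{sec:vel}

This section shows that velocity-free matrices obey a universal bound. To
prove that the bound is optimal, we first note that a fast filter or a slow
integrator can be added at no cost.

\begin{Lem}\label{lem:ext}
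Let $P$ be $\kappa$-contractive, and let $B_0$, $C_0$ be such that $B_0C_0$
has the size of $P$. Consider
\[
\begin{bmatrix}P-B_0C_0&\sqrt\mu B_0\\\sqrt\mu C_0&-\mu I\end{bmatrix},
\qquad
\begin{bmatrix}P&\epsilon B_0\\\epsilon C_0&0\end{bmatrix}.
\]
The first matrix is $\kappa$-contractive for all large $\mu$. If
$C_0P^{-1}B_0=I$, the second is $\kappa$-contractive for all small
$\epsilon>0$.
\end{Lem}
\begin{pf}
By Lemma~\ref{lem:crit}, a matrix is $\kappa$-contractive if and only if it
equals $XA$ with $X\succ0$ and
\begin{equation}\label{eq:open}
\kappa(I+A)(I+A)^\top\prec(I-A)(I-A)^\top .
\end{equation}
Write $P=XA$ in this way. Then $\diag(A,-I)$ also satisfies
\eqref{eq:open}. Both matrices in the statement factor as
$U\diag(P,-\mu I)U'$, with $\mu=\epsilon^2$ for the second, where $U$ and
$U'$ are block triangular with identity diagonal blocks. Their off-diagonal
blocks are $-B_0/\sqrt\mu$ and $-C_0/\sqrt\mu$ in the first case, and
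$\epsilon C_0P^{-1}$ and $\epsilon P^{-1}B_0$ in the second. Hence
$U,U'\to I$. The product equals
\[
\big[U\diag(X,\mu I)U^\top\big]\,\big[U^{-\top}\diag(A,-I)U'\big].
\]
The first factor is positive definite. The second eventually satisfies
\eqref{eq:open}, which is an open condition. $\blacksquare$
\end{pf}

\begin{Thm}\label{th:vel}
Let $J\in\Rr^{n\times n}$ be invertible.
\begin{itemize}
\item[(i)] If a velocity-free matrix \eqref{eq:P} is $\kappa$-contractive,
then $\kappa<3$.
\item[(ii)] For every $\kappa<3$ there is a $\kappa$-contractive
velocity-free matrix \eqref{eq:P} in which $B$ has rank $n$ and $F$ is a
negative definite diagonal matrix of size $2n$. One can also include $n$
integrators, so that $F$ becomes $\diag(F,0_{n\times n})$.
\end{itemize}
\end{Thm}
\begin{pf}
(i) Take unit vectors with $J\bar b=\sigma_1\bar a$ and
$J^\top\bar a=\sigma_1\bar b$, and divide $P$ by $\sigma_1$. The vectors
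$a=(\bar a,0,0)$ and $b=(0,\bar b,0)$ are orthonormal, and the block
pattern gives
\[
Pb=a,\qquad P^\top a=b .
\]
Let $Q\prec0$ be the matrix in Theorem~\ref{th:known}(ii). Put
$w=X^{-1}a$, $x=Xa$ and $y=P^\top w$. Then
\[
\eta:=a^\top x+b^\top y=a^\top(X+X^{-1})a\ge2,
\]
and
\begin{align*}
a^\top Qa&=2b^\top x+\gamma(1+|x|^2),\\
w^\top Qw&=2a^\top y+\gamma(1+|y|^2),\\
a^\top Qw&=x^\top y+\gamma\eta .
\end{align*}
Using $(x-y)^\top(b-a)=b^\top x+a^\top y-\eta$ and $|b-a|^2=2$, we obtain
\begin{align*}
0&>(a-\gamma w)^\top Q(a-\gamma w)+(1-\gamma^2)w^\top Qw\\
&=a^\top Qa+w^\top Qw-2\gamma a^\top Qw\\
&=\gamma\Big|x-y+\frac{b-a}{\gamma}\Big|^2
+2(1-\gamma^2)\Big(\eta-\frac1\gamma\Big).
\end{align*}
Therefore $\gamma<1/\eta\le1/2$, which means $\kappa<3$.

(ii) For $\mu>1$, let $f=\mu+1+1/\mu$, $c=\sqrt{f^2-1}$ and
\[
P_\mu=\begin{bmatrix}0&1&0\\-f&0&c\\c&0&-f\end{bmatrix}.
\]
The characteristic polynomial is $s^3+fs^2+fs+1$. Its roots are
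$-\lambda_j$, with $(\lambda_1,\lambda_2,\lambda_3)=(\mu,1,1/\mu)$. The
right and left eigenvectors are $(1,-\lambda_j,c/(f-\lambda_j))$ and
$(-\lambda_j,1,c/(f-\lambda_j))$. As $\mu\to\infty$, the spectral
projections therefore converge to
\begin{align*}
\Pi_1&=[0,-1,1]^\top[-1,0,1],\\
\Pi_2&=[1,-1,1]^\top[1,-1,-1],\\
\Pi_3&=[1,0,1]^\top[0,1,1].
\end{align*}
The matrix $-T_{P_\mu}(i\nu)$ is the sum of the spectral projections with
weights $\lambda_j/(i\nu+\lambda_j)$. Let $\mu\to\infty$ while $\nu$ varies
arbitrarily. Every limit point of this matrix has one of the forms
\[
\zeta\Pi_1,\qquad\Pi_1+\zeta\Pi_2,\qquad I-\zeta\Pi_3,
\]
with $|\zeta|^2=\re\zeta\le1$. The first has norm $2|\zeta|$. The second
has rank at most two. Its two leading squared singular values have sum
$4+9|\zeta|^2-8\re\zeta=4+|\zeta|^2$ and product $4|\zeta|^2$, so its norm
is $2$. The third has one singular value equal to $1$, and the squares of
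the other two add up to $2+2|\zeta|^2\le4$. Hence
$\limsup_{\mu\to\infty}\|T_{P_\mu}\|_\infty\le2$. Since $\gamma<1/2$, the
matrix $P_\mu$ is $\kappa$-contractive for some $\mu$.

We have $e_1^\top P_\mu^{-1}e_2=-f$. So an integrator can be added, if
desired, by the second extension in Lemma~\ref{lem:ext}, with $B_0=e_2$ and
$C_0=-e_1^\top/f$. Then apply the first extension with $B_0=e_2$ and
$C_0=(1-f)e_1^\top$. This changes the $(2,1)$ entry to $-1$ and proves the
claim for $J=1$.

For general $J$, take the direct sum of $n$ copies of this matrix,
multiplied by $\sigma_1,\dots,\sigma_n$. Then reorder the states and apply
to $q$ and $p$ the orthogonal factors of the singular value decomposition
of $J$. These operations preserve condition (iii) of
Theorem~\ref{th:known}. $\blacksquare$
\end{pf}

The last statement of Theorem~\ref{th:known} gives the following.

\begin{Cor}\label{cor:two}
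A velocity-free matrix passes the eigenvalue test only if $\beta/\alpha<2$.
For fully actuated plants, every ratio in $(1,2)$ is possible.
\end{Cor}

\begin{Rem}
For designs that use the same gains on two identical axes, convergence can
actually fail at the ratio $3$. Let $P$ be velocity-free and Hurwitz. By
Theorems~\ref{th:known} and~\ref{th:vel}, $\|T_P\|_\infty\ge2$. So there are
$\nu\in\Rr$ and complex vectors $x\ne0$ and $w$ with $i\nu x=P(x+w)$ and
$|w|\le|x|/2$. Identify complex vectors with pairs of real ones, and choose
a real symmetric $E$ with $Ex=w$ and $\|E\|\le1/2$. The periodic Hessian
$S(t)=I+e^{i\nu t}Ee^{-i\nu t}$ lies in $[\frac12I,\frac32I]$, and
$e^{i\nu t}x$ is a nondecaying solution of $\dot\xi=\diag(P,P)S(t)\xi$.
\end{Rem}

\section{The limit due to underactuation}\label{sec:und}

We now allow any measurement and any feedback, and restrict only the number
of inputs. Up to and including Theorem~\ref{th:det}, $\cJ$ may be any
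invertible skew-symmetric $2n\times2n$ matrix and $\cG$ any matrix with $m$
columns.

\begin{Dfn}
The pair $(\cJ,\cG)$ is \emph{contractible on} $[S_-,S_+]$ if there is
$X\succ0$ with $v^\top\cJ SXv<0$ for all $S\in[S_-,S_+]$ and all nonzero
$v\in\ker\cG^\top$.
\end{Dfn}

This is the condition for a constant control contraction metric \citep{MS}.
The next result is a controller elimination in the manner of \cite{GA}.

\begin{Pro}\label{pro:elim}
The following are equivalent:
\begin{itemize}
\item[(i)] $(\cJ,\cG)$ is contractible on $[S_-,S_+]$.
\item[(ii)] $\cJ+\cG K$ is contractive on $[S_-,S_+]$ for some $K$.
\item[(iii)] There is $\tilde X\succ0$, of any size at least $2n$, such
that for every $S\in[S_-,S_+]$ some matrix of the form
\[
A=\begin{bmatrix}\cJ S+\cG K_1&\cG K_2\\K_3&K_4\end{bmatrix}
\]
satisfies $A\tilde X+\tilde XA^\top\prec0$.
\end{itemize}
\end{Pro}
\begin{pf}
Clearly (ii) implies (iii). Testing (iii) on $(v,0)$, with
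$v\in\ker\cG^\top$, gives (i) with $X$ the leading block of $\tilde X$.

Assume (i), and scale $X$ as in Lemma~\ref{lem:crit}. The map
$(X+\cJ)v\mapsto(X-\cJ)v$, $v\in\ker\cG^\top$, is a strict contraction from
$|\cdot|_{S_-}$ to $|\cdot|_{S_+}$. Extend it by zero on the
$S_-$-orthogonal complement of its domain, and call the extension $\Psi$.
Since $S_-\preceq S_+$, the matrix $I+\Psi$ is invertible. Define
$P^\top=(I+\Psi)^{-1}(\Psi-I)X$. Then $X+P^\top=\Psi(X-P^\top)$, and
$X-P^\top=2(I+\Psi)^{-1}X$ is invertible. So \eqref{eq:crit} holds on the
whole space. For $v\in\ker\cG^\top$, the definition of $\Psi$ gives
$P^\top v=\cJ^\top v$. Hence $P=\cJ+\cG K$ for some $K$. $\blacksquare$
\end{pf}

\begin{Rem}\label{rem:cover}
For $H=\frac12x^\top Sx$, the Jacobian of \eqref{eq:shaped} in closed loop
with any $C^1$ controller has the form in (iii). The controller may be
nonlinear, dynamic, time-varying and dependent on $S$. In particular, if a
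matched matrix \eqref{eq:P} is $\kappa$-contractive, then $(\cJ,\cG)$ is
contractible on $[I,\kappa I]$: take $A=P\diag(S,I)$.
\end{Rem}

\subsection{A determinant inequality}

The Cayley transform of $\cJ$ preserves volume, while \eqref{eq:crit} makes
it shrink all but $m$ directions. The following lemma limits how much the
remaining $m$ directions can compensate.

\begin{Lem}\label{lem:half}
Let $0\prec S_-\preceq S_+\preceq\kappa S_-$ and $m<2n$. Let
$\Phi=(I-\cJ)(I+\cJ)^{-1}$, and let $c$ be the smallest singular value of
$S_+^{1/2}\cJ S_-^{1/2}$. If $S_+^{1/2}\Phi S_-^{-1/2}$ has at most $m$
singular values greater than $1$, then for every $t>0$
\[
\frac{\det(I+tS_-^{-1})}{\det(I+tS_+^{-1})}
\le\Big[\kappa\Big(1+\kappa+\frac{2t}{c}\Big)\Big]^m .
\]
\end{Lem}
\begin{pf}
The matrix $\Phi$ is orthogonal. By assumption, there is a subspace $\cV$
of codimension $m$ with
\begin{equation}\label{eq:shrink}
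|\Phi h|_{S_+}\le|h|_{S_-},\qquad h\in\cV .
\end{equation}
Let the columns of $Z$ be an orthonormal basis of $\cV$, and put
$R_\pm=Z(Z^\top S_\pm Z)^{-1}Z^\top$. Then $R_-\preceq\kappa R_+$ and
\begin{equation}\label{eq:dualnorm}
|w|_{R_\pm}=\max\{w^\top h:\ h\in\cV,\ |h|_{S_\pm}\le1\}.
\end{equation}

\emph{Step 1: restriction to $\cV$.} Complete $Z$ to an orthonormal basis.
For $S\succ0$, let $\Sigma(S)$ be the $m\times m$ Schur complement of the
block $Z^\top SZ$ in this basis. Then
\[
\frac{\det(I+tS_\pm^{-1})}{\det(I+tR_\pm)}
=\frac{\det\Sigma(S_\pm+tI)}{\det\Sigma(S_\pm)} .
\]
Schur complements are monotone and homogeneous. Thus
$\Sigma(S_-+tI)\preceq\Sigma(S_++tI)$ and
$\Sigma(S_+)\preceq\kappa\Sigma(S_-)$. With $E_-=\Phi(I+tR_-)\Phi^\top$ and
$E_+=I+tR_+$, it follows that
\begin{equation}\label{eq:step1}
\frac{\det(I+tS_-^{-1})}{\det(I+tS_+^{-1})}\le\kappa^m\det(E_+^{-1}E_-).
\end{equation}

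\emph{Step 2: few eigenvalues exceed one.} By \eqref{eq:shrink} and
\eqref{eq:dualnorm}, $|\Phi^\top w|_{R_-}\le|w|_{S_+^{-1}}$ for all $w$.
For $w\in S_+\cV$, the right-hand side equals $|w|_{R_+}$. So
$w^\top E_-w\le w^\top E_+w$ on a subspace of codimension $m$, and at most
$m$ eigenvalues of $E_+^{-1}E_-$ exceed $1$.

\emph{Step 3: a bound on all eigenvalues.} Write $h\in\cV$ as
$h=(I+\cJ)x$. Then $(I+\Phi)h=2x$, and by skew-symmetry
\[
h^\top\cJ^{-1}\Phi h=x^\top(\cJ^{-1}-2I+\cJ)x=-2|x|^2 .
\]
The left-hand side has modulus at most $c^{-1}|h|_{S_-}|\Phi h|_{S_+}$.
Hence $|(I+\Phi)h|^2\le(2/c)|h|_{S_-}^2$. Writing $\Phi h=(I+\Phi)h-h$ in
\eqref{eq:dualnorm} gives
\[
|\Phi^\top w|_{R_-}\le\sqrt{2/c}\,|w|+\sqrt\kappa\,|w|_{R_+}.
\]
By the Cauchy--Schwarz inequality,
$t|\Phi^\top w|_{R_-}^2\le(\kappa+2t/c)\,w^\top E_+w$. Therefore
$E_-\preceq(1+\kappa+2t/c)E_+$.

Steps 2 and 3 give $\det(E_+^{-1}E_-)\le(1+\kappa+2t/c)^m$, and
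\eqref{eq:step1} completes the proof. $\blacksquare$
\end{pf}

\begin{Thm}\label{th:det}
Let $0\prec S_-\preceq S_+\preceq\kappa S_-$ and
$\chi=\cond(S_+^{1/2}\cJ S_-^{1/2})$. If $(\cJ,\cG)$ is contractible on
$[S_-,S_+]$, then
\begin{equation}\label{eq:det}
\frac{\det S_+}{\det S_-}\le
\Big[\kappa\big(1+\kappa+2\sqrt\chi\big)\Big]^{2m}.
\end{equation}
\end{Thm}
\begin{pf}
The left-hand side is at most $\kappa^{2n}$, so assume $m<n$. Scale $X$ as
in Lemma~\ref{lem:crit}, and replace $\cJ$, $\cG$, $S_\pm$ by
$X^{-1/2}\cJ X^{-1/2}$, $X^{-1/2}\cG$, $X^{1/2}S_\pm X^{1/2}$. This leaves
both sides of \eqref{eq:det} unchanged and makes $X=I$. Now
\eqref{eq:crit} gives \eqref{eq:shrink} on $(I+\cJ)\ker\cG^\top$, so
Lemma~\ref{lem:half} applies.

The lemma also applies to $(-\cJ^{-1},S_+^{-1},S_-^{-1})$ in place of
$(\cJ,S_-,S_+)$. Indeed, the Cayley transform of $-\cJ^{-1}$ is
$-\Phi^\top$, and $S_-^{-1/2}\Phi^\top S_+^{1/2}$ is the transpose of
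$S_+^{1/2}\Phi S_-^{-1/2}$. The constant $c$ becomes $1/(\chi c)$. With
$1/t$ in place of $t$, this yields
\[
\frac{\det(I+S_+/t)}{\det(I+S_-/t)}
\le\Big[\kappa\Big(1+\kappa+\frac{2\chi c}{t}\Big)\Big]^m .
\]
The left-hand sides of the two estimates multiply to $\det S_+/\det S_-$.
Take $t=c\sqrt\chi$. $\blacksquare$
\end{pf}

From here on, $\cJ$ and $\cG$ have the mechanical form \eqref{eq:shaped}.
When the interval is $[I,\kappa I]$, orthogonal changes of $q$ and $p$ let
us assume $J=\Omega:=\diag(\sigma_1,\dots,\sigma_n)$. We call the
$(q_k,p_k)$-plane the $k$th mode.

\begin{Cor}\label{cor:window}
If $(\cJ,\cG)$ is contractible on $[I,\kappa I]$, then for all $i\le j$
\[
\frac{\sigma_j}{\sigma_i}\ge
\frac14\Big(\kappa^{(j-i+1)/m-1}-\kappa-1\Big)_+^2 .
\]
\end{Cor}
\begin{pf}
Consider only vectors $v$ in the span of the modes $i,\dots,j$, and only
matrices $S$ that leave this span invariant. This shows that the compressed
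pair is contractible, with the compression of $X$. Apply
Theorem~\ref{th:det} to it, with $\chi=\sigma_j/\sigma_i$ and
$\det S_+/\det S_-=\kappa^{2(j-i+1)}$. $\blacksquare$
\end{pf}

\begin{Rem}\label{rem:mult}
The classical multiplicity argument gives the necessary condition
$\sigma_{k+m}>\kappa\sigma_k$. If it fails, multiply the energy of mode $j$
by $\sigma_{k+m}/\sigma_j$ for $k\le j\le k+m$. Then $\cJ S$ has an
imaginary eigenvalue with $m+1$ independent eigenvectors, and $m$ inputs
cannot stabilize it. In particular, a matched design with $J=I$ and $m<n$
never passes the eigenvalue test. This argument involves no metric, but it
forces only $\cond J>\kappa^{\lceil n/m\rceil-1}$ when $m<n$.
Corollary~\ref{cor:window} doubles the exponent.
\end{Rem}

\subsection{Attainability of the exponent}

The doubled exponent is the correct one.

\begin{Thm}\label{th:suff}
Suppose that $\sigma_{k+m}>\kappa^2\sigma_k$ for $1\le k\le n-m$. Then there
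are $G\in\Rr^{n\times m}$ of rank $m$ and a constant $K$ such that
$\cJ+\cG K$ is $\kappa$-contractive.
\end{Thm}
\begin{pf}
By Proposition~\ref{pro:elim}, it suffices to obtain \eqref{eq:crit} with
$P=\cJ$ on $\ker\cG^\top$. This inequality is preserved by direct sums.
Assigning one input to each residue class of modes modulo $m$, we may
assume $m=1$. Fix $\bar\kappa>\kappa$ with
$\sigma_{k+1}>\bar\kappa^2\sigma_k$ for all $k$, and let
$1<\lambda\le\bar\kappa$. Define the Cauchy matrix $L$ by
$L_{jk}=1/(\lambda^2\sigma_j^2-\sigma_k^2)$.

\emph{Step 1: $L_1=\Omega L\Omega$ and $L_2=\Omega^2L$ have positive
definite symmetric parts.} The functions $h_1(y)=y/(y^2-1)$ and
$h_2(y)=1/(y^2-1)$ are positive and decreasing on $(1,\infty)$. Put
$r_{jk}=\max\{\sigma_j/\sigma_k,\sigma_k/\sigma_j\}$. Let $Z_l$ have
diagonal entries $2h_l(\lambda)$ and off-diagonal entries
$h_l(\lambda r_{jk})-h_l(r_{jk}/\lambda)$. From $h_1(1/y)=-h_1(y)$ and
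$1+h_2(1/y)=-h_2(y)$ we get
\[
\lambda(L_1+L_1^\top)=Z_1,\quad
\lambda^2(L_2+L_2^\top)=Z_2+I+\mathbf 1\mathbf 1^\top ,
\]
where $\mathbf 1$ is the vector of ones. For fixed $j$, the intervals
$[r_{jk}/\lambda,\lambda r_{jk}]$ with $k>j$ are disjoint and lie in
$(\lambda,\infty)$. So the corresponding entries of $Z_l$ have absolute sum
less than $h_l(\lambda)$. The same holds for $k<j$. Hence $Z_l$ is strictly
diagonally dominant, and $Z_l\succ0$. (This is a multiplicative version of
the telescoping estimate of \cite{Ing}.)

\emph{Step 2: an orthogonal matrix.} The numbers $\sigma_k^2$ and
$\lambda^2\sigma_k^2$ strictly interlace. Define $b_k>0$ by
\[
b_k^2=\frac{\prod_j(\lambda^2\sigma_j^2-\sigma_k^2)}
{\prod_{j\ne k}(\sigma_j^2-\sigma_k^2)} .
\]
By the secular equation for rank-one updates \citep{Gol},
$\Omega^2+bb^\top$ has eigenvalues $\lambda^2\sigma_j^2$, with eigenvectors
$(\lambda^2\sigma_j^2I-\Omega^2)^{-1}b$. Normalize these by factors
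$c_j>0$, and set $D_b=\diag(b_k)$, $D_c=\diag(c_j)$. Then $O=D_cLD_b$ is
orthogonal and
\begin{equation}\label{eq:O}
\lambda^2O^\top\Omega^2O=\Omega^2+bb^\top .
\end{equation}

We claim that $O\Omega+\Omega O^\top\succ0$. The matrix $O$ is continuous
in $\lambda$. It tends to $I$ as $\lambda\downarrow1$, because each
$b_k^2/(\lambda-1)$ has a positive limit and only the diagonal of $L$ is
unbounded. So it suffices to show that $O\Omega+\Omega O^\top$ is
nonsingular for every $\lambda\in(1,\bar\kappa]$. Suppose it annihilates
$Oz$, so that $O\Omega Oz=-\Omega z$. Put $\Lambda=D_bD_c\Omega^{-2}$,
$x=D_bz$ and $y=\Lambda L_2x$. The equation becomes
$L_1y=-\Lambda^{-1}x$, while $L_2x=\Lambda^{-1}y$. Thus
$y^\top L_1y+x^\top L_2x=0$, and Step 1 gives $z=0$. This proves the claim.
Conjugating by $O$ also gives $\Omega O+O^\top\Omega\succ0$.

\emph{Step 3: the metric.} Take $\lambda=\bar\kappa$ and
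\[
\Phi=\begin{bmatrix}0&-\lambda^{-1/2}O\\
\lambda^{1/2}\Omega O\Omega^{-1}&0\end{bmatrix}.
\]
Then $\Phi\cJ=\diag(\lambda^{-1/2}O\Omega,\lambda^{1/2}\Omega O)$ and
$\Phi\cJ\Phi^\top=\cJ$. By \eqref{eq:O},
$\lambda\Phi^\top\Phi=I+\ell\ell^\top$ with $\ell=(\Omega^{-1}b,0)$. By
Step 2,
\[
Y:=(I+\Phi)\cJ(I-\Phi)^\top=\Phi\cJ+(\Phi\cJ)^\top\succ0 .
\]
Hence $I-\Phi$ is invertible, and $X=(I-\Phi)^{-1}Y(I-\Phi)^{-\top}\succ0$
satisfies $X-\cJ=\Phi(X+\cJ)$. Let $g=(X+\cJ)^\top\ell\ne0$. For nonzero
$v\perp g$,
\[
\kappa|(X-\cJ)v|^2<\lambda|(X-\cJ)v|^2=|(X+\cJ)v|^2,
\]
which is \eqref{eq:crit}. Finally, rotations within the modes are
orthogonal and commute with $\cJ$, and suitable ones bring $g$ to the form
$(0,G)$. $\blacksquare$
\end{pf}

\begin{Cor}\label{cor:sharp}
Let $\chi^\star$ be the infimum of $\cond J$ over all $J$ and
$G\in\Rr^{n\times m}$ for which $(\cJ,\cG)$ is contractible on
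$[I,\kappa I]$. Then
\[
\tfrac14\big(\kappa^{n/m-1}-\kappa-1\big)_+^2\le\chi^\star
\le\kappa^{2(\lceil n/m\rceil-1)} .
\]
Moreover, let $\sigma_k=\rho^k$ with $\rho\ge1$. If $\rho^m>\kappa^2$, then
$m$ suitably chosen actuators suffice for every $n$. If $\rho^m<\kappa^2$,
then no $m$ actuators suffice once $n$ is large.
\end{Cor}
\begin{pf}
Combine Corollary~\ref{cor:window} and Theorem~\ref{th:suff}. For the upper
bound, use $\sigma_k=r^{\lceil k/m\rceil}$ with $r\downarrow\kappa^2$.
$\blacksquare$
\end{pf}

When $m$ divides $n$, the ratio of the two bounds on $\chi^\star$ tends to
$4$ as $n/m\to\infty$.

\section{Robust position-only tracking with known kinetic energy}
\label{sec:rob}

The interval $[I,\kappa I]$ lets every block of the Hessian vary, although
the kinetic energy and the energy of the controller are usually fixed
quadratic forms. In this section only the potential energy varies. The
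limit of Section~\ref{sec:vel} then disappears, while that of
Section~\ref{sec:und} remains with half the exponent. We work with
\eqref{eq:plant}, since the shaped system \eqref{eq:shaped} has the same
form in the momentum $J^{-\top}p$.

\begin{Asu}\label{as:V}
$V$ is $C^2$, and $I\preceq\nabla^2V\preceq\kappa I$ on $\Rr^n$.
\end{Asu}

Let $\omega_1\le\dots\le\omega_n$ be the eigenvalues of $M^{-1/2}$. They are
the natural frequencies for $V=\frac12|q|^2$.

\begin{Cor}\label{cor:pot}
Suppose that for each $V$ satisfying Assumption~\ref{as:V} some $C^1$
controller makes \eqref{eq:plant} contractive, with a controller order and
a constant metric that do not depend on $V$. Then
\[
\frac{\omega_n}{\omega_1}\ge\frac1{4\sqrt\kappa}
\Big(\kappa^{n/(2m)-1}-\kappa-1\Big)_+^2 .
\]
\end{Cor}
\begin{pf}
Take $J=I$, $S_-=\diag(I,M^{-1})$ and $S_+=\diag(\kappa I,M^{-1})$. Every
element of $[S_-,S_+]$ is the Hessian of the total energy for an admissible
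quadratic $V$. So the pair is contractible by Proposition~\ref{pro:elim}.
Apply Theorem~\ref{th:det} with $\det S_+/\det S_-=\kappa^n$ and
$\chi=\sqrt\kappa\,\omega_n/\omega_1$. $\blacksquare$
\end{pf}

For fixed $\kappa$, this bound is of order $\kappa^{n/m}$. To attain it, we
use a filtered derivative and a low-gain integrator \citep{Dav} acting on
$y=G^\top(q-q^\star)$:
\begin{equation}\label{eq:pid}
\begin{aligned}
u&=u^\star-k(y-z_1)-z_2,\\
\dot z_1&=k(y-z_1),\qquad\dot z_2=\epsilon y .
\end{aligned}
\end{equation}

\begin{Thm}\label{th:pid}
For every $\kappa>1$ and $1\le m\le n$ there are $M\succ0$,
$G\in\Rr^{n\times m}$ and $k,\epsilon>0$ such that
\[
\frac{\omega_n}{\omega_1}\le
\frac{\sqrt\kappa}{(\sqrt\kappa-1)^2}\,\kappa^{\lceil n/m\rceil}
\]
and the following holds. For every $V$ satisfying Assumption~\ref{as:V},
every feasible trajectory and every constant $d$, the closed loop
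\eqref{eq:plant}, \eqref{eq:pid} contracts in one and the same constant
metric. All its solutions converge exponentially to
$(q^\star,p^\star,0,d)$.
\end{Thm}
\begin{pf}
Put $\lambda=\sqrt\kappa$. Rescaling $M$ and $G$, we may assume that the
Hessian bounds are $\lambda^{-1}I$ and $\lambda I$. We first treat $m=1$
and write $g$ for $G$.

\emph{Step 1: the plant.} Let $\phi(s)=\prod_{j=1}^{2n}(1+s/\lambda^j)$.
Its phase at $s=i\nu$ is the increasing function
$\psi(\nu)=\sum_j\arctan(\nu/\lambda^j)$. By telescoping, for $\nu\ge0$,
\begin{equation}\label{eq:phase}
\psi(\lambda\nu)-\psi(\nu)=\arctan\nu-\arctan\frac{\nu}{\lambda^{2n}}
<\frac\pi2 .
\end{equation}
Define $\omega_j$ by $\psi(\omega_j)=(j-\frac12)\pi$ for $1\le j\le n$.
Since $\phi$ is Hurwitz, the Hermite--Biehler theorem
\citep[Chapter~XV]{Gan} shows that its even and odd parts satisfy
\[
\phi_e(s)=\prod_{j=1}^n\Big(1+\frac{s^2}{\omega_j^2}\Big),\qquad
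\frac{\phi_o(s)}{\phi_e(s)}=\sum_{j=1}^n\frac{g_j^2s}{1+s^2/\omega_j^2},
\]
with $g_j>0$. For $M=\diag(\omega_j^{-2})$ and $g=(g_j)$ we obtain
\begin{equation}\label{eq:real}
\det(I+s^2M+\tau sgg^\top)=\phi_e(s)+\tau\phi_o(s)
\end{equation}
for every scalar $\tau$. From $\arctan x<x$ we get
\[
\frac\pi2=\psi(\omega_1)<\frac{\omega_1}{\lambda-1},\quad
\frac\pi2=n\pi-\psi(\omega_n)<\frac{\lambda^{2n+1}}{(\lambda-1)\omega_n}.
\]
So all the $\omega_j$ lie in
\begin{equation}\label{eq:band}
\big[\lambda-1,\ \lambda^{2n+1}/(\lambda-1)\big].
\end{equation}

\emph{Step 2: an ideal damper.} Let $W=A+ibb^\top$, with $A$ real symmetric
and $b$ real. For real $\delta$,
\begin{equation}\label{eq:id}
\det(W^*W-\delta^2I)=
\re\big[\det(W+\delta I)\,\overline{\det(W-\delta I)}\big].
\end{equation}
Indeed, as $W$ is complex symmetric, its singular values and their
negatives are the eigenvalues of
$\left[\begin{smallmatrix}A&bb^\top\\bb^\top&-A\end{smallmatrix}\right]$.
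A Schur complement in this matrix, and the rank-one determinant formula,
show that both sides of \eqref{eq:id} equal
\[
\det(A+\delta I)\det(A-\delta I)(1+f_+f_-),
\]
where $f_\pm=b^\top(A\pm\delta I)^{-1}b$. The cases in which
$A\pm\delta I$ is singular follow by continuity.

For $1\le r\le\lambda$ and $\nu\ge0$, put $a_r=(r+1/r)/2$,
$\delta_r=(r-1/r)/2$ and
\[
W_r(\nu)=a_rI-\nu^2M+i\nu gg^\top .
\]
By \eqref{eq:real}, $\det(W_r\pm\delta_rI)$ is the value of
$r^{\pm n}(\phi_e+r^{\mp1/2}\phi_o)$ at $i\nu r^{\mp1/2}$. On the imaginary
axis, $\phi_e$ is real and $\phi_o$ is imaginary. So \eqref{eq:id} becomes
\[
\det(W_r^*W_r-\delta_r^2I)=
\re\big[\phi(i\nu/\sqrt r)\,\overline{\phi(i\nu\sqrt r)}\big],
\]
which is positive by \eqref{eq:phase}. Thus $\delta_r$ is never a singular
value of $W_r(\nu)$. Since $\delta_1=0$, continuity in $r$ gives
\begin{equation}\label{eq:margin}
\sigma_{\min}(W_\lambda(\nu))>\delta_\lambda,\qquad\nu\ge0 .
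\end{equation}

\emph{Step 3: the filter and the integrator.} Write
$\nabla^2V=a_\lambda I+\delta_\lambda E$ with $\|E\|\le1$. In the nominal
closed loop, where $E=0$, the frequency response from an added force to $q$
is the inverse of
\[
\tilde W(\nu)=a_\lambda I-\nu^2M+c(i\nu)gg^\top,\quad
c(s)=\frac{ks}{s+k}+\frac\epsilon s .
\]
For $\nu>0$ we have $0\le\re c(i\nu)\le\nu/2$. So there are
$0<\nu_0<\nu_1$, independent of $k$ and $\epsilon$, such that the Hermitian
part of $\tilde W$ is at least $(\delta_\lambda+\frac1{2\lambda})I$ for
$0<\nu\le\nu_0$ and at most $-(\delta_\lambda+1)I$ for $\nu\ge\nu_1$. On
$[\nu_0,\nu_1]$, the matrix $\tilde W$ converges uniformly to $W_\lambda$ as
$k\to\infty$ and $\epsilon\to0$. By \eqref{eq:margin}, we can fix $k$ so
that, for all small $\epsilon$,
\begin{equation}\label{eq:gain}
\delta_\lambda\sup_{\nu>0}\|\tilde W(\nu)^{-1}\|<1 .
\end{equation}

We next check that the nominal loop is Hurwitz, taking $q^\star$, $u^\star$
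and $d$ equal to zero. Without $z_2$, the positive definite function
$\frac12\big(p^\top M^{-1}p+a_\lambda|q|^2+k(y-z_1)^2\big)$ has derivative
$-k^2(y-z_1)^2$. If this vanishes identically, then $q$ oscillates freely
with $g^\top q$ constant. The $\omega_j$ are distinct and the $g_j$ are
nonzero, so $q=0$ and $z_1=0$. This subsystem is therefore Hurwitz. The
integrator adds the eigenvalue $-\epsilon|g|^2/a_\lambda+O(\epsilon^2)$, so
the nominal loop is Hurwitz for small $\epsilon>0$.

By \eqref{eq:gain} and the strict bounded real lemma, the closed-loop
Jacobians for all $\|E\|\le1$ share a strict quadratic Lyapunov function.
This is the required metric. Since $(q^\star,p^\star,0,d)$ is a solution,
all solutions converge to it exponentially.

\emph{Step 4: several inputs.} Take the direct sum of $m$ such plants, each
with between $1$ and $\lceil n/m\rceil$ degrees of freedom, with common $k$
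and $\epsilon$. The frequency bound follows from \eqref{eq:band}. The
nominal loop is block diagonal, so it is Hurwitz and satisfies
\eqref{eq:gain}. The conclusion of Step 3 holds for every $\|E\|\le1$, and
hence also when $V$ couples the blocks. $\blacksquare$
\end{pf}

\section{Examples}\label{sec:ex}

\emph{Ball on wheel.} The example of \cite{JBYS} has $n=2$, $G=e_2$ and
$V=m_4\cos q_1$. For any matched design, the matching equation reads
$v^\top\nabla_qV_d=-m_4\sin q_1$ with $v=Je_1$. Differentiating along $v$
gives
\[
v^\top\nabla_q^2V_d\,v=-m_4v_1\cos q_1 .
\]
Suppose that the Hessian bounds hold at a point with $q_1=0$ and at a point
with $q_1=\vartheta\in[0,\pi]$. Then $\cos\vartheta\ge\alpha/\beta$. By
Corollary~\ref{cor:two}, a velocity-free design passes the eigenvalue test
only if $\vartheta<\pi/3$, whatever its gains and order. With the exact
criterion for $[\alpha I,\beta I]$, Theorem~\ref{th:vel} requires
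$\vartheta<\arccos\frac13\approx1.23$. Convexity alone would allow any
$\vartheta<\pi/2$. The reference $2.5\sin4t$ simulated in that paper exceeds
all three values, so the convergence observed there needs a different
explanation.

\emph{Ten degrees of freedom and one actuator.} Suppose that a matched
design passes the eigenvalue test with $\beta/\alpha=1.5$, so that
$\kappa=2$. Remark~\ref{rem:mult} gives $\cond(M^{-1}M_d)>512$, whereas
Remark~\ref{rem:cover} and Corollary~\ref{cor:sharp} give
\[
\cond(M^{-1}M_d)\ge509^2/4>6.4\times10^4 .
\]
Conversely, every condition number above $2^{18}\approx2.6\times10^5$
occurs for some $J$, $G$ and $K$ such that $\cJ+\cG K$ passes the test.

\section{Conclusion}\label{sec:con}

We have quantified the cost of certifying contraction of a mechanical
system by one constant metric for a whole interval of Hessians. Under
scalar bounds, velocity-free target matrices have the sharp limit
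$\beta/\alpha<3$. Underactuation forces an interconnection matrix with
condition number of order $(\beta/\alpha)^{2n/m}$, and this order is
attained. When only the potential energy varies, the first limit disappears
and the optimal order of the frequency ratio is $(\beta/\alpha)^{n/m}$.

The bounds do not apply to metrics that depend on the state or on the
particular Hamiltonian. We also leave open the optimal order of $\cond J$,
under scalar bounds, for designs that are both underactuated and
velocity-free.

\end{document}
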